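\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}

\title{Approximate implication in Gaussian graphical models by rescaling edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a Gaussian model on a directed acyclic graph, a bound on one partial correlation may force the same bound on another. Drton, Henckel, Hollering and Misra showed that, for two correlations sharing a node and a conditioning set, a single $d$-separation decides whether this happens. Their proof is a long case analysis of intersecting paths. We give a short proof that selects no paths. Multiplying the weights of all edges out of one node by a real parameter turns the comparison into an inequality between a positive polynomial and a product of two affine functions, and this inequality can hold on the whole line only if all three are constant. We also give a direct proof of the same authors' criterion for a conditional independence minor to be a monomial.
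\end{abstract}

\maketitle

\section{Introduction}

The conditional independence (CI) statements that hold throughout the model of a directed acyclic graph (DAG) are described by $d$-separation \cite{GP}. Individual distributions in the model may satisfy further statements, or come so close to doing so that a finite sample cannot tell the difference. The strong faithfulness assumption of causal discovery excludes such near independences \cite{URBY,ZS}. When it fails, one would like to know which other near independences must accompany the failure.

Drton, Henckel, Hollering and Misra \cite{DHHM} gave a graphical answer for Gaussian models. Suppose that $i$ and $l$ are $d$-connected given $K$. Their Theorem~6.1 says that every bound on the partial correlation $|\rho_{ij\cdot K}|$ passes to $|\rho_{il\cdot K}|$ exactly when $\{j\}\cup K$ $d$-separates $i$ from $l$. Sufficiency is the data processing inequality, stated for partial correlations by Chaudhuri \cite[Theorem~1]{Ch}. The difficulty lies in necessity. The proof in \cite{DHHM}, which is the only one we know of, chooses two open paths together with directed paths leaving their colliders. It reroutes these paths to control their intersections, distinguishes several positions of $j$, and computes limits of partial covariances in the resulting submodels.

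Our proof uses one family of parameters for all graphs: we multiply the weights of the edges out of $j$ by $t\in\rr$. Residuals from regression on $(X_j,X_K)$ do not change along this family, and the coefficients of $X_j$ are affine in $t$. The theorem then reduces to the fact that an affine function without a real zero is constant. Apart from linear algebra, the only input is the classical $d$-separation theorem.

The family has precedents. Its member at $t=0$ lives on the graph with the edges out of $j$ removed, which is familiar from Pearl's back-door criterion \cite{Pe}. Chaudhuri \cite[Section~5.1]{Ch} varied the weight of an edge out of a collider to show numerically, in one graph, that the comparison can fail. What we add is that this variation, followed if necessary by increasing one error variance, finds a failure in every graph that has one.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:approx} contains the whole proof of the main theorem. Section~\ref{sec:exact}, which is independent of Section~\ref{sec:approx}, treats the other graphical characterization in \cite{DHHM}, the monomial criterion for exact implication. We close with a short discussion.

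\section{Preliminaries}\label{sec:prelim}

This section recalls the model and the standard facts that we use. Let $\cg=(V,E)$ be a DAG, and let $\rr^E$ be the space of real $V\times V$ matrices $\Lambda=(\lambda_{uw})$ with $\lambda_{uw}=0$ unless $u\to w\in E$. Given $\Lambda\in\rr^E$ and independent errors $\epsilon_u\sim\mathcal N(0,\omega_u)$ with $\omega_u>0$, the structural equations
\[
X=\Lambda^TX+\epsilon
\]
define a Gaussian vector with positive definite covariance matrix
\[
\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1},\qquad \Omega=\operatorname{diag}(\omega).
\]

\begin{definition}
The \emph{Gaussian DAG model} $\cm_\cg$ is the set of these matrices $\Sigma$, as $(\Lambda,\omega)$ ranges over $\rr^E\times(0,\infty)^V$.
\end{definition}

Since $\Lambda$ is nilpotent, every minor of $\Sigma$ is a polynomial in $(\Lambda,\omega)$. We abbreviate $\{a\}\cup C$ to $aC$, with $a$ listed first. For $a,b\notin C$, the \emph{partial covariance} $\sigma_{ab\cdot C}$ is the covariance of the residuals of $X_a$ and $X_b$ after linear regression on $X_C$. It and the \emph{partial correlation} are given by
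\begin{equation}\label{eq:schur}
\sigma_{ab\cdot C}=\frac{|\Sigma_{aC,bC}|}{|\Sigma_{C,C}|},
\qquad
\rho_{ab\cdot C}=\frac{\sigma_{ab\cdot C}}{\sqrt{\sigma_{aa\cdot C}\,\sigma_{bb\cdot C}}},
\end{equation}
where the empty determinant is $1$.

Distinct nodes $a,b\notin C$ are \emph{$d$-connected} given $C$ if they are joined by a path on which no noncollider is in $C$ and every collider is in $C$ or has a descendant in $C$. Otherwise they are \emph{$d$-separated}, and we write $a\perp_\cg b\mid C$.

\begin{theorem}[{\cite{GP}; see also \cite[Section~2.1]{STD}}]\label{thm:dsep}
We have $a\perp_\cg b\mid C$ if and only if $\sigma_{ab\cdot C}=0$ for all $\Sigma\in\cm_\cg$.
\end{theorem}

\section{Propagation of Strong Faithfulness Violations}\label{sec:approx}

In this section we prove the characterization of approximate implication.

\begin{theorem}[{\cite[Theorem~6.1]{DHHM}}]\label{thm:main}
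Let $i,j,l$ be distinct nodes of a DAG $\cg$, let $K\subseteq V\setminus\{i,j,l\}$, and suppose that $i\not\perp_\cg l\mid K$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\delta\in[0,1]$, each $\Sigma\in\cm_\cg$ with $|\rho_{ij\cdot K}|\le\delta$ satisfies $|\rho_{il\cdot K}|\le\delta$.
\item[(b)] Each $\Sigma\in\cm_\cg$ satisfies $|\rho_{il\cdot K}|\le|\rho_{ij\cdot K}|$.
\item[(c)] $i\perp_\cg l\mid jK$.
\end{enumerate}
\end{theorem}

The statement in \cite{DHHM} is the equivalence of (a) and (c). It also assumes $i\not\perp_\cg j\mid K$, which we will not need.

We first rewrite the inequality in (b). Regress $X_i$ and $X_l$ on $(X_j,X_K)$:
\begin{equation}\label{eq:reg}
X_i=\alpha X_j+\gamma^TX_K+R_i,\qquad X_l=\beta X_j+\eta^TX_K+R_l,
\end{equation}
where $R_i$ and $R_l$ are uncorrelated with $(X_j,X_K)$. Put
\[
q=\operatorname{Cov}(R_i,R_l)=\sigma_{il\cdot jK},\qquad r=\operatorname{Var}(R_l)>0,\qquad v=\sigma_{jj\cdot K}>0.
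\]
If $Z$ is the residual of $X_j$ given $X_K$, then the residuals of $X_i$ and $X_l$ given $X_K$ are $\alpha Z+R_i$ and $\beta Z+R_l$. Hence
\begin{equation}\label{eq:cov}
\sigma_{ij\cdot K}=\alpha v,\qquad \sigma_{il\cdot K}=q+\alpha\beta v,\qquad \sigma_{ll\cdot K}=r+\beta^2v.
\end{equation}
After cancelling $\sigma_{ii\cdot K}$, the inequality $\rho_{il\cdot K}^2\le\rho_{ij\cdot K}^2$ reads $(q+\alpha\beta v)^2\le\alpha^2v(r+\beta^2v)$. Expanding and dividing by $v$ gives
\begin{equation}\label{eq:key}
|\rho_{il\cdot K}|\le|\rho_{ij\cdot K}|
\quad\Longleftrightarrow\quad
\frac{q^2}{v}\le\alpha\,(r\alpha-2q\beta).
\end{equation}

Now fix parameters $(\Lambda,\omega)$. For $t\in\rr$, let $\Lambda(t)\in\rr^E$ be obtained from $\Lambda$ by multiplying the weight of every edge out of $j$ by $t$. Keeping the errors $\epsilon$ fixed, we write $X(t)$, $\Sigma(t)$, $\alpha(t)$ and so on for the resulting quantities. Each $\Sigma(t)$ lies in $\cm_\cg$, and the next lemma describes how the terms of \eqref{eq:key} vary.

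\begin{lemma}\label{lem:scale}
As functions of $t$, the quantities $q$ and $r$ are constant, $\alpha$ and $\beta$ are affine, and $1/v$ is a polynomial.
\end{lemma}

\begin{proof}
By acyclicity, no directed path ending at $j$ uses an edge out of $j$, so $X_j$ does not depend on $t$. With $c=(\lambda_{ju})_{u\in V}$, the structural equations are $X(t)=\Lambda(0)^TX(t)+tX_jc+\epsilon$. Therefore
\[
X(t)=X(0)+tX_j\,b,\qquad\text{where } b=(I-\Lambda(0))^{-T}c.
\]
In particular, $(X_j,X_K(t))$ is the image of $(X_j,X_K(0))$ under a linear map of determinant one. Substituting into the first regression in \eqref{eq:reg} at $t=0$, we obtain
\[
X_i(t)=\Bigl(\alpha(0)+t\bigl(b_i-\gamma(0)^Tb_K\bigr)\Bigr)X_j+\gamma(0)^TX_K(t)+R_i(0).
\]
Since $R_i(0)$ is uncorrelated with $(X_j,X_K(t))$, this is the regression at $t$. Thus $\alpha$ is affine and $R_i$ does not depend on $t$. The same holds for $\beta$ and $R_l$, so $q$ and $r$ are constant. Finally, \eqref{eq:schur} gives $1/v(t)=|\Sigma(t)_{K,K}|\,/\,|\Sigma(t)_{jK,jK}|$. The numerator is a polynomial in $t$, and the denominator is constant because the map above has determinant one.
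\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (b) implies (a), and the converse follows by taking $\delta=|\rho_{ij\cdot K}|$. If (c) holds, then $q=0$ throughout the model, and (b) follows from \eqref{eq:key}.

Suppose that (b) holds and (c) fails. By Theorem~\ref{thm:dsep}, the polynomials $|\Sigma_{iK,lK}|$ and $|\Sigma_{ijK,ljK}|$ are both nonzero, so their product does not vanish identically on the open set $\rr^E\times(0,\infty)^V$. Fix parameters with $\sigma_{il\cdot K}\ne0$ and $q\ne0$, and rescale the edges out of $j$. By (b), \eqref{eq:key} and Lemma~\ref{lem:scale},
\[
0<\frac{q^2}{v(t)}\le\alpha(t)\,\bigl(r\alpha(t)-2q\beta(t)\bigr)\qquad\text{for all }t\in\rr.
\]
The two factors on the right are affine and have no real zero, so both are constant. As $q\neq0$, it follows that $\alpha$ and $\beta$ are constant. The polynomial $1/v$ is now bounded on $\rr$, so it is constant too. By \eqref{eq:cov}, $\sigma_{il\cdot K}$ has the same nonzero value at $t=0$ as at $t=1$.

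At $t=0$, the error $\epsilon_j$ enters no variable other than $X_j$. Keep $t=0$ and let $\omega_j\to\infty$. Only the $(j,j)$ entry of $\Sigma$ changes, so $\rho_{ij\cdot K}\to0$ while $\rho_{il\cdot K}$ keeps its nonzero value. This contradicts (b).
\end{proof}

Each of $\alpha$, $\beta$ and $v$ can be the quantity that detects a failure of (b), as the following example shows.

\begin{example}
In each graph below, give the edge out of $j$ weight $t$, and set all other weights and all error variances to $1$. Then $q=-1/3$ in all three cases, and the remaining terms of \eqref{eq:key} are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|cccc|c}
\text{edges}&K&\alpha&\beta&1/v&r&\text{(b) fails at}\\ \hline
l\to j\leftarrow h\to i,\quad j\to i&\emptyset&\frac13+t&\frac13&\frac13&\frac23&t=-\frac13\\
i\to j\leftarrow h\to l,\quad j\to l&\emptyset&\frac13&\frac13+t&\frac13&\frac53&t<-1\\
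i\to j\leftarrow l,\quad j\to k&\{k\}&\frac13&\frac13&\frac13+t^2&\frac23&|t|>1
\end{array}
\]
These are small instances of three configurations that are treated separately in \cite{DHHM}. The third is of the kind examined in \cite[Section~5.1]{Ch}.
\end{example}

\section{Monomial Minors and Graphical Decompositions}\label{sec:exact}

We turn to exact implication. For distinct $i,j\notin K$, the CI statement $\sigma_{ij\cdot K}=0$ is the vanishing of $|\Sigma_{iK,jK}|$. If this polynomial is a monomial (with nonzero coefficient), then the statement cuts out of $\cm_\cg$ the union of the models $\cm_{\cg\setminus e}$, over the edges $e$ whose weights occur in the monomial. Theorem~4.8 of \cite{DHHM} determines when the minor is a monomial. Its proof relies on the cancellation-free expansion of \cite{DST} and an analysis of up-down cycles. We replace both by unique factorization.

The connecting paths in that theorem arise by concatenating treks without sided intersection, so they may pass through a node once against the arrows and once along them. We make this precise using the doubled graph of \cite[Section~3.1]{STD}, modified at $K$ as in the Bayes-ball algorithm \cite{Sh}.

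\begin{definition}
Let $D$ be the directed graph with vertices $u\up$ and $u\dn$ for $u\in V$, where we identify $k\up=k\dn=k$ for $k\in K$. For each $u\notin K$, it has the arc $u\up\to u\dn$ and, for each edge $u\to w$ of $\cg$, the arcs $w\up\to u\up$ and $u\dn\to w\dn$. A \emph{route} is a directed path in $D$ from $i\up$ to $j\dn$ with no repeated vertex. It \emph{visits} $u$ if it contains $u\up$ or $u\dn$.
\end{definition}

A route traces a walk from $i$ to $j$ in $\cg$ whose colliders are in $K$ and whose noncolliders are not.

\begin{theorem}[{\cite[Theorem~4.8]{DHHM}}]\label{thm:mono}
The polynomial $|\Sigma_{iK,jK}|$ is a monomial if and only if
\begin{enumerate}
\item[(i)] there is exactly one route $\pi$, and
\item[(ii)] for each $k\in K$ not visited by $\pi$, every parent of $k$ is in $K$ or is visited by $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{linkage} from $S$ to $A$ is a family of node-disjoint directed paths in $\cg$, possibly of length zero, with set of initial nodes $S$ and set of terminal nodes $A$. For $|S|=|A|$, the Lindstr\"om--Gessel--Viennot lemma \cite{GV,Li} states that
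\[
F_{S,A}:=\det\bigl((I-\Lambda)^{-1}\bigr)_{S,A}=\sum_P\pm\prod_{e\in P}\lambda_e,
\]
where $P$ runs over the linkages from $S$ to $A$. Distinct linkages in this sum have distinct edge sets, so no terms combine. As in \cite[Section~3.1]{STD}, the Cauchy--Binet formula gives
\[
|\Sigma_{iK,jK}|=\sum_{|S|=|K|+1}F_{S,iK}\,F_{S,jK}\prod_{s\in S}\omega_s .
\]
Different sets $S$ contribute different monomials, and a product of polynomials is a monomial if and only if both factors are. Hence the minor is a monomial if and only if there is exactly one triple $(S,P,Q)$ with $P$ a linkage from $S$ to $iK$ and $Q$ a linkage from $S$ to $jK$.

In such a triple no edge out of $K$ is used, since each node of $K$ ends a path of each linkage. Draw $P$ backwards on the vertices $u\up$, draw $Q$ forwards on the vertices $u\dn$, and add the arcs $s\up\to s\dn$ for $s\in S\setminus K$. Then $i\up$ meets just one arc, which is outgoing, and $j\dn$ meets just one, which is incoming. Every other vertex meets one arc of each kind or no arc. So the arcs form a vertex-disjoint union of a route and zero or more directed cycles. Conversely, each such union comes from a unique triple. The set $S$ consists of the nodes $s\notin K$ for which $s\up\to s\dn$ is used, together with the unused nodes of $K$. The other arcs, cut apart at $K$, form the paths of $P$ and $Q$ because $\cg$ is acyclic. Thus the minor is a monomial if and only if (i) holds and no directed cycle of $D$ avoids $\pi$.

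Assume (i). If (ii) fails for a node $k$ and its parent $p$, then the cycle $k\to p\up\to p\dn\to k$ avoids $\pi$. Conversely, suppose that (ii) holds and some cycle avoids $\pi$. Since $D\setminus K$ is acyclic, the cycle contains arcs $p\dn\to k\to u\up$, where $k\in K$ and $p,u\notin K$ are parents of $k$. By (ii), $\pi$ visits $p$ and $u$, necessarily at $p\up$ and $u\dn$. According to which of these comes first, replace the part of $\pi$ between them by
\[
p\up\to p\dn\to k\to u\up\to u\dn\qquad\text{or}\qquad u\dn\to k\to p\up .
\]
The result is a second route, contradicting (i).
\end{proof}

The next example explains why routes, and not simple paths of $\cg$, must be counted.

\begin{example}
For $h\to i\to j$ and $K=\emptyset$, the minor is $\lambda_{ij}(\omega_i+\lambda_{hi}^2\omega_h)$. There is one simple path from $i$ to $j$, but there are two routes, one for each term. Note that this minor vanishes only when $\lambda_{ij}=0$, so it cuts out a DAG model without being a monomial. Being a monomial is therefore sufficient for a decomposition into DAG models, but the converse asserted in \cite[Proposition~4.2]{DHHM} does not hold as stated.
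\end{example}

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses the two $d$-connections only to find one covariance matrix at which two minors are nonzero. From then on it needs just two operations that preserve the model: rescaling the edges out of $j$, and increasing the error variance at $j$. This is why the position of $j$ relative to the connecting paths never has to be determined.

A second saving is that one matrix violating (b) is enough. The constructions in \cite{DHHM} aim at sequences along which $\rho_{ij\cdot K}$ tends to zero while $\rho_{il\cdot K}$ does not. The theorem does not require such sequences, and our argument does not produce them in every case. It would be interesting to see whether rescaling also gives graphical criteria for comparing partial correlations with different conditioning sets, for which sufficient conditions appear in \cite{Ch}.

\begin{thebibliography}{99}

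\bibitem{Ch}
S.~Chaudhuri.
Qualitative inequalities for squared partial correlations of a Gaussian random vector.
\emph{Ann. Inst. Statist. Math.}, 66:345--367, 2014. Numbering follows arXiv:1503.03879.

\bibitem{DST}
J.~Draisma, S.~Sullivant, and K.~Talaska.
Positivity for Gaussian graphical models.
\emph{Adv. in Appl. Math.}, 50:661--674, 2013.

\bibitem{DHHM}
M.~Drton, L.~Henckel, B.~Hollering, and P.~Misra.
Faithlessness in Gaussian graphical models.
arXiv:2404.05306, version of April 2024.

\bibitem{GP}
D.~Geiger and J.~Pearl.
On the logic of causal models.
In \emph{Uncertainty in Artificial Intelligence 4}, pages 3--14. North-Holland, 1990.

\bibitem{GV}
I.~Gessel and G.~Viennot.
Binomial determinants, paths, and hook length formulae.
\emph{Adv. Math.}, 58:300--321, 1985.

\bibitem{Li}
B.~Lindstr\"om.
On the vector representations of induced matroids.
\emph{Bull. London Math. Soc.}, 5:85--90, 1973.

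\bibitem{Pe}
J.~Pearl.
\emph{Causality: Models, Reasoning, and Inference}.
Cambridge University Press, second edition, 2009.

\bibitem{Sh}
R.~D. Shachter.
Bayes-ball: the rational pastime.
In \emph{Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence}, pages 480--487, 1998.

\bibitem{STD}
S.~Sullivant, K.~Talaska, and J.~Draisma.
Trek separation for Gaussian graphical models.
\emph{Ann. Statist.}, 38:1665--1685, 2010.

\bibitem{URBY}
C.~Uhler, G.~Raskutti, P.~B\"uhlmann, and B.~Yu.
Geometry of the faithfulness assumption in causal inference.
\emph{Ann. Statist.}, 41:436--463, 2013.

\bibitem{ZS}
J.~Zhang and P.~Spirtes.
Strong faithfulness and uniform consistency in causal inference.
In \emph{Proceedings of the 19th Conference on Uncertainty in Artificial Intelligence}, pages 632--639, 2003.

\end{thebibliography}

\end{document}
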